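# On the order of the completely positive representation of quadratic programs with many inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer's theorem expresses a nonconvex quadratic program in binary and continuous variables as a linear program over the completely positive cone. For $n$ variables and $m$ linear inequalities, its matrices have order at least $n+m$. We show that order $O(n^{7/2}L^{5/2}\sqrt{m\log m})$ suffices when the inequalities have $L$-bit integer coefficients, with $L\ge\log n$. This is smaller when $m$ is large relative to $n$ and $L$. The representation is exact for all quadratic objectives, needs no boundedness assumption, and is computable in polynomial time from rational data. If the inequalities are $m\ge n$ clauses on the binary variables, order $O(\sqrt{mn}\log^{7/2}m)$ suffices. The square root is optimal for the total size of the underlying complementarity system. For the order alone, a gap remains.

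**Mathematics Subject Classification** 90C25 · 90C26 · 90C20 · 90C11

## 1 Introduction

Many NP-hard problems can be written exactly as linear programs over the cone of completely positive matrices (*completely positive programs*, or *CPPs*). After earlier results on particular problems, such as standard quadratic programming [6], Burer [8] proved this for all linearly constrained quadratic programs in binary and continuous variables. His theorem has since been simplified [3,5] and extended to other constraints and other cones [4,9,13].

The difficulty of a CPP lies in its cone, so the order of the matrix variable is a basic measure of a representation. Burer's theorem requires the linear constraints to be equations. Each inequality therefore receives a slack variable, and with it a row and a column of the matrix. To our knowledge, all later general representations over the ordinary completely positive cone share this cost. It dominates when constraints far outnumber variables, as in models built from many sampled scenarios.

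Must the order grow linearly with the number $m$ of inequalities? In Sect. 2, we show that it need not. For $n$ variables and $L$-bit integer inequalities with $L\ge\log n$, the conclusions of Burer's theorem hold for a CPP of order $O(n^{7/2}L^{5/2}\sqrt{m\log m})$. The inequalities need no common structure, and all of them may define facets. For fixed $n$ and $L=O(\log m)$, the order drops from $m$ to $m^{1/2+o(1)}$.

In Sect. 3, we sharpen the bound for inequalities on binary variables and prove lower bounds. We also treat bounded problems in which a prescribed number of inequalities may be violated. Sect. 4 compares the results with earlier work and credits the ideas we use. Sect. 5 discusses computation, and Sect. 6 lists open questions.

### 1.1 Definitions and notation

The cone of completely positive matrices of order $N$ is
$$\mathcal C_N^*:=\mathrm{Cone}\{zz^T: z\in\Re^N_+\},$$
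where Cone denotes the convex conic hull. We write Conv for the convex hull and $A\bullet X$ for $\mathrm{trace}(A^TX)$. The feasible set and optimal value of a problem are $\mathrm{Feas}(\cdot)$ and $\mathrm{opt}(\cdot)$. Logarithms have base 2, and all constants in $O(\cdot)$ are absolute.

A *complementarity system*, or simply a *system*, consists of a matrix $G$ with $N$ columns and a set $E$ of pairs of distinct column indices. Its solution set is
$$Z:=\{z\in\Re^N_+:\ Gz=0,\ \ z_jz_k=0\ \ \forall\,\{j,k\}\in E\}.$$
Its *order* is $N$. Its *size* is $N+|E|$ plus the number of nonzero entries of $G$. The system *represents* a subset of $\Re^d$ if that set is the projection of $Z$ onto the first $d$ coordinates.

## 2 The problem and a small completely positive representation

We study the problem
$$
\begin{aligned}
\min\quad & x^TQx+2c^Tx\\
\text{s.t.}\quad & a_i^Tx\le b_i\quad \forall\, i=1,\dots,m\\
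& Dx=f,\quad x\ge 0\\
& x_j\in\{0,1\}\quad\forall\, j\in B,
\end{aligned}\tag{P}
$$
where $x\in\Re^n$, $B\subseteq\{1,\dots,n\}$, $m,n\ge2$, and $\mathrm{Feas}(P)\neq\emptyset$. The data $Q,c,D,f$ may be real. The entries of $a_i$ and $b_i$ are integers of absolute value less than $2^L$, where $L\ge\log n$ is an integer.

Define the polyhedral cones
$$
\begin{aligned}
K&:=\{(x_0;x)\ge0:\ a_i^Tx\le b_ix_0\ \ \forall\, i\},\\
K_\infty&:=\{d\ge 0:\ a_i^Td\le0\ \ \forall\, i,\quad Dd=0,\quad d_j=0\ \ \forall\, j\in B\},
\end{aligned}
$$
and the homogenized feasible set
$$
\begin{aligned}
\mathrm{Hom}(P)&:=\{\lambda(1;x):\lambda>0,\ x\in\mathrm{Feas}(P)\}\cup\{(0;d):d\in K_\infty\}\\
&\phantom{:}=\{(x_0;x)\in K:\ Dx=fx_0,\ \ x_j\in\{0,x_0\}\ \ \forall\, j\in B\}.
\end{aligned}\tag{1}
$$

Suppose a system $(G,E)$ of order $N$ represents $\mathrm{Hom}(P)$, and let $A_E$ be the adjacency matrix of $E$. We associate with it the CPP
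$$
\begin{aligned}
\min\quad & Q\bullet X+2c^Tx\\
\text{s.t.}\quad & (G^TG+A_E)\bullet Y=0\\
& Y=\begin{pmatrix}1&x^T&*\\ x&X&*\\ *&*&*\end{pmatrix}\in\mathcal C_N^*.
\end{aligned}\tag{C}
$$
Using a slack for each inequality and each bound $x_j\le 1$, $j\in B$, gives a form of Burer's representation, of order $1+n+|B|+m$. The following result replaces the $m$ slacks.

**Proposition 2.1** *The cone $K$ is represented by a system of size $O(n^{7/2}L^{5/2}\sqrt{m\log m})$. The system has integer coefficients and can be computed in polynomial time.*

The idea is to test every inequality with the same arithmetic network, changing only the weights. By the Chinese remainder theorem, one copy of the network can run $k$ tests simultaneously. We add the outputs of about $m/k$ copies and decode only their sum. The copies cost a multiple of $m/k$ variables, and decoding costs a multiple of $k$.

A *network* on the bits $\xi\in\{0,1\}^\nu$ is an acyclic directed graph, possibly with parallel arcs, with a source that has no incoming arc and a different node called the sink. Each arc $e$ has a *label* $\beta_e(\xi)$ of the form $1$, $\xi_j$ or $1-\xi_j$. The *depth* is the largest number of arcs on a path. For integer arc weights $g$, put
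$$F(g,\xi):=\sum_{\pi}\ \prod_{e\in\pi}g_e\,\beta_e(\xi),$$
where $\pi$ ranges over the source-to-sink paths. For fixed $\xi$, this is a polynomial in $g$ with integer coefficients.

**Lemma 2.2** *Consider a network with at most $\sigma$ arcs and depth at most $\ell$, where $\sigma,\ell\ge1$ are integers. Let $V\ge1$ and $\kappa\ge 0$ be integers. Let $g^1,\dots,g^m$ be integer weight vectors with $0\le F(g^i,\xi)\le V$ for all $i$ and $\xi$. Put $\Lambda:=\lceil\log(2\sigma mV)\rceil$ and*
$$S:=\Big\{\xi\in\{0,1\}^\nu:\ \sum_{i=1}^mF(g^i,\xi)\le\kappa\Big\}.$$
*Then $\{0\}\cup\{\lambda(1;\xi):\lambda>0,\ \xi\in S\}$ is represented by a system of size*
$$O\big(\nu+\sigma+\ell\Lambda+\sqrt{\sigma\ell\Lambda m}\big).$$
*It has integer coefficients and is computable in time polynomial in $\nu,\sigma,\ell$ and the length of the data.*

*Proof* Let $k:=\lceil\sqrt{\sigma m/(\ell\Lambda)}\,\rceil$ and $M:=\lceil m/k\rceil$. Append zero weight vectors, for which $F=0$, and index the vectors as $g^{v,h}$ with $1\le v\le M$ and $1\le h\le k$.

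Let $p_h$ be the least power of the $h$-th prime that exceeds $mV$, and let $\Pi:=p_1\cdots p_k$. Since $k\le\sigma m$ and the $h$-th prime is $O(h^2)$, we have $\log \Pi=O(k\Lambda)$. By the Chinese remainder theorem, there are weight vectors $\hat g^v$ with entries in $\{0,\dots,\Pi-1\}$ such that
$$\hat g^v\equiv g^{v,h}\pmod{p_h}\qquad\forall\, v,h.$$
There are also integers $0\le\varepsilon_h<\Pi$ that are congruent to $-1$ modulo $p_h$ and to $0$ modulo the other moduli. Define
$$H(\xi):=\sum_{v}F(\hat g^v,\xi),\qquad F_h(\xi):=\sum_{v}F(g^{v,h},\xi).$$
Then $H(\xi)\ge0$, $H(\xi)\equiv F_h(\xi)\pmod{p_h}$, and $0\le F_h(\xi)\le mV<p_h$.

We claim that $\xi\in S$ if and only if there are nonnegative integers $t_1,\dots,t_k,q$ with
$$H(\xi)+\sum_h\varepsilon_ht_h=\Pi q,\qquad \sum_ht_h\le\kappa.\tag{2}$$
If (2) holds, reduction modulo $p_h$ gives $t_h\equiv F_h(\xi)$. Because $F_h(\xi)$ is the least nonnegative residue, $t_h\ge F_h(\xi)$, and so $\xi\in S$. Conversely, for $\xi\in S$ take $t_h=F_h(\xi)$. The left side of the equation in (2) is then nonnegative and divisible by every $p_h$, hence by $\Pi$.

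This last choice satisfies $t_h\le mV$ and $q\le H(\xi)+kmV$. Moreover $H(\xi)\le M(2\sigma\Pi)^\ell$. We may therefore write $t_1,\dots,t_k,q$ in binary with $O(\ell k\Lambda)$ bits in total.

It remains to express (2) as a system. All variables below are nonnegative. Introduce a variable $\lambda$. For each bit $\omega$ of $\xi,t_1,\dots,t_k,q$, introduce $\omega',\omega''$ with
$$\omega'+\omega''=\lambda,\qquad \omega'\omega''=0.\tag{3}$$
For each $v$, introduce a variable $y^v_u$ for every node $u$, ignoring isolated nodes other than the source and sink. Also introduce variables $y^{v+}_e,y^{v-}_e$ for every arc $e$. Impose
$$y^v_{\rm source}=\lambda,\qquad y_e^{v+}+y_e^{v-}=y^v_{{\rm tail}(e)},\qquad y^v_u=\sum_{e\text{ entering }u}\hat g^v_e\,y_e^{v+}\quad(u\ne\text{source}).\tag{4}$$
If $e$ has label $\xi_j$, impose
$$y_e^{v+}\xi_j''=0,\qquad y_e^{v-}\xi_j'=0.\tag{5}$$
For the label $1-\xi_j$, exchange $\xi_j'$ and $\xi_j''$ in (5). For the label $1$, impose $y_e^{v-}=0$. Finally, let $t_h'$ and $q'$ stand for the binary expansions of $t_h$ and $q$ with each bit $\omega$ replaced by $\omega'$. With one slack $s$, impose
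$$\sum_vy^v_{\rm sink}+\sum_h\varepsilon_ht_h'=\Pi q',\qquad\sum_ht_h'+s=\kappa\lambda.\tag{6}$$
List $(\lambda;\xi')$ as the first coordinates.

The zero vector solves the system, and $\lambda=0$ forces $\xi'=0$. If $\lambda>0$, scale the solution so that $\lambda=1$. Then (3) says that each $\omega'$ is binary and $\omega''=1-\omega'$. The constraints for arc $e$ say that $y_e^{v+}=\beta_e(\xi')\,y^v_{{\rm tail}(e)}$, with $y_e^{v-}$ equal to the remainder.

By induction in topological order, the network constraints have exactly one solution for each binary $\xi'$. In it, $y_u^v$ is the weighted sum over paths from the source to $u$. This solution is nonnegative because $\hat g^v\ge0$. Thus $\sum_vy^v_{\rm sink}=H(\xi')$, and (6) becomes (2). The system therefore represents the stated set.

Its size is $O(\nu+M\sigma+\ell k\Lambda)$, which gives the stated bound by the choice of $k$ and $M$. The construction needs only the first $k$ primes and arithmetic on integers of polynomial length. □

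The next lemma supplies a network that decides the sign of a sum. It is ordinary addition with a carry.

**Lemma 2.3** *Let $w,R\ge1$. For $0\le r<R$ and $1\le t\le w$, let $\beta_{rt}$ be either the constant $1$ or one of the bits of $\xi$. There is a network with $O(w^2R)$ arcs and depth $O(wR)$ such that, for any coefficients $\delta_{rt}\in\{-1,0,1\}$, suitable 0-1 weights $g$ give*
$$F(g,\xi)=\begin{cases}1&\text{if }\sum_{r,t}2^r\delta_{rt}\beta_{rt}(\xi)<0,\\0&\text{otherwise.}\end{cases}$$
*The network and the weights are computable in polynomial time.*

*Proof* The network is layered. The nodes of each layer are the integers $\eta\in[-2w,2w]$, and the source is node $0$ of the first layer. For $r=0,\dots,R-1$, we make $w$ addition steps followed by one halving step. Each step joins a layer to the next, and arcs that would leave the range are omitted.

Addition step $(r,t)$ has an arc $\eta\to\eta+\delta$ with label $\beta_{rt}$ for each $\delta\in\{-1,0,1\}$. Its weight is $1$ if $\delta=\delta_{rt}$, and $0$ otherwise. Unless $\beta_{rt}$ is constant, there is also an arc $\eta\to\eta$ with label $1-\beta_{rt}$ and weight $1$. A halving step has arcs $\eta\to\lfloor\eta/2\rfloor$, and the negative nodes of the last layer are joined to the sink. These last two kinds of arc have label and weight $1$.

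Fix $\xi$. At most one arc with $g_e\beta_e(\xi)\neq0$ leaves any node. Follow these arcs from the source, and let $\eta_r$ be the node reached after $r$ halving steps. Then
$$\eta_0=0,\qquad \eta_{r+1}=\Big\lfloor\tfrac12\Big(\eta_r+\sum_t\delta_{rt}\beta_{rt}(\xi)\Big)\Big\rfloor .$$
By induction $|\eta_r|\le w$, so the path never needs an omitted arc. For integer $j$ and real $y$, we have $\lfloor(\lfloor y\rfloor+j)/2\rfloor=\lfloor(y+j)/2\rfloor$. Hence
$$\eta_R=\Big\lfloor2^{-R}\sum_{r,t}2^r\delta_{rt}\beta_{rt}(\xi)\Big\rfloor.$$
The path therefore reaches the sink exactly when the sum is negative. □

Networks read finitely many bits, whereas $K$ contains points with arbitrary real coordinates. We bridge this by testing generators of $K$. Put $T:=2nL$ and
$$U:=K\cap\{0,1,\dots,2^T-1\}^{1+n}.$$

**Lemma 2.4** *A vector lies in $K$ if and only if it is a nonnegative combination of $n+1$ elements of $U$, not necessarily distinct.*

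*Proof* Sufficiency holds because $K$ is a convex cone. For necessity, note that $0\in U$ and that $K$ is pointed. By Carathéodory's theorem, it is enough to find a generator in $U$ for each extreme ray. Such a ray spans the null space of an $n\times(n+1)$ matrix formed by $n$ linearly independent constraints of $K$. Up to a common sign, the signed maximal minors of this matrix form an integer generator. Each has absolute value less than $n!\,2^{nL}\le2^{T}$. □

We can now prove Proposition 2.1. If $m<nL$, the system with one slack per inequality has size $O(mn)$, which is within the bound. So assume $m\ge nL$.

Encode $u\in\{0,\dots,2^T-1\}^{1+n}$ by $u_j=\sum_{s=0}^{T-1}2^s\xi_{js}$. Write the entries of $\alpha_i:=(b_i;-a_i)$ as $\alpha_{ij}=\sum_{\theta=0}^{L-1}2^\theta\delta_{ij\theta}$ with $\delta_{ij\theta}\in\{-1,0,1\}$. Then
$$\alpha_i^Tu=\sum_{j,\theta,s}2^{\theta+s}\,\delta_{ij\theta}\,\xi_{js}.\tag{7}$$
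Each exponent is less than $R:=L+T$ and occurs in at most $w:=(n+1)L$ terms. The bit that occurs in a given term does not depend on $i$. After padding with zero terms, Lemma 2.3 gives a single network and weights $g^1,\dots,g^m$ such that $F(g^i,\xi)$ is the indicator of $\alpha_i^Tu<0$.

Apply Lemma 2.2 with $V=1$ and $\kappa=0$. The set $S$ consists of the encodings of the elements of $U$. The parameters are
$$\nu=O(n^2L),\qquad\sigma=O(n^3L^3),\qquad\ell=O(n^2L^2),\qquad\Lambda=O(\log m).$$
As $m\ge nL$, the system has size $O((nL)^{5/2}\sqrt{m\log m})$. Over its solutions, the vector with entries $\sum_s2^s\xi'_{js}$ ranges exactly over $\{\lambda u:\lambda\ge0,\ u\in U\}$.

Take $n+1$ disjoint copies of this system, each with its own $\lambda$. Add variables $(x_0;x)$ and equate them to the sum of the $n+1$ vectors just described. By Lemma 2.4, the resulting system represents $K$. Proposition 2.1 is proved.

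The passage from a system to a CPP is a homogeneous version of Burer's decomposition argument; see also [3,4]. We give the proof because our complementary variables are unbounded, which Theorem 3.2 of [8] does not allow. Let $\mathrm{Feas}^+(C)$ be the set of leading blocks of order $1+n$ of the feasible matrices of (C), and put
$$
\begin{aligned}
\mathrm{Feas}^+(P)&:=\mathrm{Conv}\{(1;x)(1;x)^T:x\in\mathrm{Feas}(P)\},\\
K_\infty^+&:=\mathrm{Cone}\{(0;d)(0;d)^T:d\in K_\infty\}.
\end{aligned}
$$
We call (C) *exact* if

1. $\mathrm{Feas}^+(C)=\mathrm{Feas}^+(P)+K^+_\infty$;
2. $\mathrm{opt}(C)=\mathrm{opt}(P)$ for every $(Q,c)$;
3. for every $(Q,c)$, the part $x^*$ of any optimal solution of (C) is a convex combination of optimal solutions of (P).

These are the conclusions of Proposition 2.1 and Theorem 2.6 of [8].

**Lemma 2.5** *If $(G,E)$ represents $\mathrm{Hom}(P)$, then (C) is exact.*

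*Proof* For $Y=\sum_kz^k(z^k)^T$ with all $z^k\ge0$,
$$(G^TG+A_E)\bullet Y=\sum_k\Big(\|Gz^k\|^2+2\sum_{\{i,j\}\in E}z^k_iz^k_j\Big).$$
This vanishes if and only if every $z^k$ lies in $Z$. So $\mathrm{Feas}^+(C)$ consists of the finite sums of matrices $uu^T$, $u\in\mathrm{Hom}(P)$, whose upper left entry is $1$. These are precisely the matrices
$$\sum_k\mu_k(1;v^k)(1;v^k)^T+\sum_l(0;d^l)(0;d^l)^T\tag{8}$$
with $v^k\in\mathrm{Feas}(P)$, $d^l\in K_\infty$, $\mu_k>0$ and $\sum_k\mu_k=1$. This proves property 1, and hence $\mathrm{opt}(C)\le\mathrm{opt}(P)$.

If $\mathrm{opt}(P)=-\infty$, property 2 follows and property 3 is vacuous. Otherwise $d^TQd\ge0$ on $K_\infty$, because adding any nonnegative multiple of $d\in K_\infty$ preserves feasibility. The objective value of (8) is then at least
$$\sum_k\mu_k\big((v^k)^TQv^k+2c^Tv^k\big)\ge\mathrm{opt}(P),$$
which proves property 2. At an optimal solution equality holds, so every $v^k$ is optimal, and $x^*=\sum_k\mu_kv^k$. □

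This brings us to the main theorem.

**Theorem 2.6** *Let (P) be as above, with $m$ inequalities having $L$-bit integer coefficients and $L\ge\log n$. Then (P) has an exact representation (C) of order*
$$N\le 1+n+|B|+\min\Big\{m,\ O\big(n^{7/2}L^{5/2}\sqrt{m\log m}\big)\Big\}.$$
*Its constraints do not depend on $(Q,c)$, and they can be computed in polynomial time if $D$ and $f$ are rational.*

*Proof* Represent $K$ by $m$ slacks or by Proposition 2.1, whichever has the smaller order. Add the equations $Dx=fx_0$. For each $j\in B$, add a variable $s_j$ with $x_j+s_j=x_0$ and $x_js_j=0$. By (1), the new system represents $\mathrm{Hom}(P)$, and Lemma 2.5 applies. □

## 3 Sharper bounds and an extension

### 3.1 Inequalities on the binary variables

The dependence on $n$ improves when the inequalities involve only the subvector $x_B$. Continuous variables may still occur in the objective and the equations. A *clause* is an inequality
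$$\sum_{j\in I}x_j+\sum_{j\in J}(1-x_j)\ge1$$
with disjoint $I,J\subseteq B$. Its summands are its *literals*. Set covering constraints are examples.

**Theorem 3.1** *Suppose the inequalities of (P) involve only $x_B$.*

*(i) There is an exact representation (C) of order $O(n^{3/2}L\sqrt{m\log m})$.*

*(ii) If the inequalities are clauses and $m\ge n$, there is one of order $O(\sqrt{mn}\log^{7/2}m)$.*

*The same bounds hold for the sizes of the underlying systems, not counting the entries of $D$ and $f$. For rational data, both constructions take polynomial time.*

*Proof* In both cases we apply Lemma 2.2 with $\kappa=0$ to a bit vector $\xi$ that contains $x_B$. We arrange that the projection of $S$ onto $x_B$ is the set of binary vectors satisfying the inequalities. We then identify $\lambda$ with $x_0$, identify the corresponding entries of $\xi'$ with $x_B$, and add the remaining variables and the equations $Dx=fx_0$. The result represents $\mathrm{Hom}(P)$, so Lemma 2.5 applies.

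(i) If $m<nL$, slacks already meet the bound. Otherwise take $\xi=x_B$ and expand the coefficients of $b_i-a_i^Tx$ in binary. Lemma 2.3 applies with $w=n+1$ and $R=L$. Thus $\sigma=O(n^2L)$, $\ell=O(nL)$ and $\Lambda=O(\log m)$, and the bound follows.

(ii) We use the isolation argument of Valiant and Vazirani [16], in the polynomial form found in [15]. Let
$$\rho:=\lceil4\log(2m)\rceil,\qquad\tau:=\rho(\lceil\log n\rceil+1).$$
Let $\xi$ consist of $x_B$ and extra bits $\mu_{tj}$ for $1\le t\le\tau$ and $j\in B$. For clause $i$, given by $I_i$ and $J_i$, put
$$\Phi_i(\xi):=\prod_{t=1}^\tau\Big(1-\sum_{j\in I_i}x_j\mu_{tj}-\sum_{j\in J_i}(1-x_j)\mu_{tj}\Big)^2 .$$
If $x_B$ violates clause $i$, then $\Phi_i=1$ for every $\mu$.

Suppose instead that $x_B$ satisfies all the clauses. For each $h=1,\dots,\lceil\log n\rceil+1$, reserve $\rho$ values of $t$. For those values, set each $\mu_{tj}$ to $1$ independently with probability $2^{-h}$. Consider a clause with $s\ge1$ true literals, and take $h=\lceil\log s\rceil+1$. Then $1/4<s2^{-h}\le1/2$. Each of the $\rho$ corresponding factors vanishes with probability
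$$s2^{-h}(1-2^{-h})^{s-1}\ge s2^{-h}(1-s2^{-h})\ge 3/16.$$
So $\Phi_i\ne0$ with probability at most $(13/16)^\rho\le1/(2m)$. Hence some $\mu$ makes every $\Phi_i$ vanish. Since $\mu$ consists of variables of the system, the construction itself uses no randomness.

The expression in parentheses is computed by a small network. It has one arc with label and weight $1$, in parallel with a two-arc path for each of the $2|B|$ possible literals. The first arc of such a path is labeled by the literal. Its weight is $-1$ if the literal occurs in the clause, and $0$ otherwise. The second arc has label $\mu_{tj}$ and weight $1$.

Joining $2\tau$ such networks in series gives one network with $F(g^i,\xi)=\Phi_i(\xi)$ for all $i$. We may take
$$\nu,\sigma=O(n\tau),\qquad \ell=4\tau,\qquad V=n^{2\tau}.$$
Since $\tau=O(\log^2m)$ and $\Lambda=O(\log^3m)$, Lemma 2.2 gives size $O(\sqrt{mn}\log^{7/2}m)$. □

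In case (ii), the order is $o(m)$ as soon as $m/\log^7m$ grows faster than $n$. Up to logarithmic factors, $Y$ has no more entries than the $m\times n$ constraint matrix.

### 3.2 Lower bounds

The size bound in Theorem 3.1(ii) is optimal up to its logarithmic factor, even if arbitrary real coefficients are allowed. We follow the counting method of Goldberg and Jerrum [12]. It uses the following form of Warren's theorem, also given in [12]: if $p\ge s\ge1$ and $d\geq 1$, then $p$ real polynomials of degree at most $d$ in $s$ variables realize at most $(8edp/s)^s$ sign vectors in $\{-,0,+\}^p$.

**Theorem 3.2** *There is a constant $\gamma>0$ with the following property. Whenever $2\le n\le m\le2^{n/2}$, there is a pure binary instance of (P), with $m$ clauses and no equations, such that every system satisfying*
$$\mathrm{Feas}(P)=\{x:\ (1;x;y)\in Z\text{ for some }y\}\tag{9}$$
*has size at least $\gamma\sqrt{mn}$ and order at least $\gamma(mn)^{1/3}$.*

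*Proof* A clause with $n$ literals excludes exactly one point of $\{0,1\}^n$. So $m$ clauses can define at least $\binom{2^n}{m}\ge2^{mn/2}$ different nonempty feasible sets.

We count the subsets of $\{0,1\}^n$ that arise as in (9) from systems of order $N\ge n+1$. After deleting dependent rows and appending zero rows, we may assume that $G$ is $N\times N$. This does not increase the size. There are at most $2^{2N^2}$ choices for $E$ and the positions of the nonzero entries of $G$. Fix one choice, and regard the $s\le N^2$ nonzero entries as unknowns.

For $x\in\{0,1\}^n$, write the equations $Gz=0$ and $(z_0;\dots;z_n)=(1;x)$ as $\hat Gz=h_x$. Shrinking the support of a solution preserves complementarity. Hence $x$ belongs to the set in (9) if and only if $h_x$ is a nonnegative combination of linearly independent columns of $\hat G$ whose index set contains no pair from $E$. By Cramer's rule, this is decided by the signs of the minors of $(\hat G,h_x)$.

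Over all $x$, there are at most $2^n2^{2N}2^{N+1}\le2^{4N}$ such minors. Each has degree at most $N$ in the unknowns. Thus there are at most $(8eN2^{4N})^s$ sign vectors, and at most $2^{O(N^2+sN)}$ sets arise for given $N$ and $s$.

Summing over $N$ and $s$, systems of size at most $\theta$ yield at most $2^{O(\theta^2)}$ sets. Systems of order at most $\theta$ yield at most $2^{O(\theta^3)}$ sets. Take $\theta=\gamma\sqrt{mn}$ in the first count and $\theta=\gamma(mn)^{1/3}$ in the second. For small $\gamma$, each count is at most $2^{mn/8}$, and their sum is less than $2^{mn/2}$. □

Condition (9) holds for every system representing $\mathrm{Hom}(P)$. It also holds for every mixed-binary linear extended formulation of $\mathrm{Feas}(P)$, once that formulation is put in standard form and homogenized. When $m=\lfloor2^{n/2}\rfloor$, both $n$ and $L$ are $O(\log m)$ in these instances. So the size in Proposition 2.1 cannot be reduced to $m^{\alpha}$ times a polynomial in $n$ and $L$, for any $\alpha<1/2$.

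Theorem 3.2 concerns representations that arise from complementarity systems. It does not show that $\sqrt m$ is optimal for the order alone.

### 3.3 Allowing violated inequalities

For an integer $\kappa\ge0$, let $(P_\kappa)$ be the variant of (P) in which $x$ may violate at most $\kappa$ of the $m$ inequalities. Such problems arise when a chance constraint is replaced by $m$ samples. The usual model adds a binary variable for each inequality, and these variables can be avoided as well.

We assume that
$$Dd=0,\ \ d\ge0\quad\Longrightarrow\quad d=0.\tag{10}$$
Any known bound on $\sum_jx_j$ gives (10) at the cost of one slack. We define $\mathrm{Hom}(P_\kappa)$ and exactness as before, with $K_\infty=\{0\}$. Lemma 2.5 and its proof are unchanged.

**Theorem 3.3** *Suppose that $(P_\kappa)$ is feasible, (10) holds, and $m\ge nL$. Then $(P_\kappa)$ has an exact representation (C) of order $O(n^{7/2}L^{5/2}\sqrt{m\log m})$, uniformly in $\kappa$.*

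*Proof* Let $\xi$ encode $n+1$ vectors $u^0,\dots,u^n\in\{0,\dots,2^T-1\}^{1+n}$ by $u^l_j=\sum_s2^s\xi_{ljs}$. Take the network for (7) once for each $u^l$. Join the negative nodes of each last layer to a common sink. Join the nonnegative nodes to the source of the next copy, if there is one. The joining arcs have label and weight $1$. Now $F(g^i,\xi)$ is the indicator that $\alpha_i^Tu^l<0$ for at least one $l$.

Apply Lemma 2.2 with the given $\kappa$ and $V=1$. Here $\nu=O(n^3L)$, $\sigma=O(n^4L^3)$ and $\ell=O(n^3L^2)$, so its size is within the stated bound. Identify $\lambda$ with $x_0$. Add $O(\nu)$ nonnegative variables $x$, $\mu_l$ and $\mu^\pm_{ljs}$, subject to
$$\mu^+_{ljs}+\mu^-_{ljs}=\mu_l,\qquad\mu^+_{ljs}\xi''_{ljs}=\mu^-_{ljs}\xi'_{ljs}=0,\qquad x_j=\sum_{l,s}2^s\mu^+_{ljs}\quad(0\le j\le n).$$
Add $Dx=fx_0$ and the binary conditions as in Theorem 2.6.

If $x_0=0$, then $x=0$ by (10). If $x_0>0$, then $(x_0;x)=\sum_l\mu_lu^l$, where the $u^l$ are encoded by $\xi'/x_0\in S$. All but at most $\kappa$ of the homogeneous inequalities hold at every $u^l$, and hence at $(x_0;x)$. So $x/x_0$ is feasible.

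Conversely, let $x$ be feasible. Apply Lemma 2.4 to the cone defined by nonnegativity and the inequalities that $x$ satisfies. This gives vectors $u^l$ and multipliers $\mu_l$ that extend $(1;x)$ to a solution. The system therefore represents $\mathrm{Hom}(P_\kappa)$, and Lemma 2.5 applies. □

## 4 Earlier results: description and comparison

### 4.1 Completely positive representations

Applied to (P), Burer's theorem [8] uses order between $1+n+m$ and $1+n+m+|B|$, depending on which upper bounds on the binary variables are already implied. His Theorem 3.1 often lowers the order by one. Arima, Kim and Kojima [3] merge the constraints into a single quadratic equation, and the form of (C) follows theirs. Further formulations appear in [5], and Bai, Mitchell and Pang [4] treat complementarity constraints without boundedness.

Slacks can also be avoided by moving the inequalities into a cone that depends on the instance, as in the framework of Sturm and Zhang [14]. Other extensions use generalized cones [4,9] or cones of tensors [10,13]. Our results keep the ordinary matrix cone, and all the data remain in the linear constraints and the objective.

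Fiorini, Massar, Patra and Tiwary [11] derive completely positive extensions of 0-1 polytopes from Boolean circuits that recognize their vertices. Their bounds are in terms of circuit size. By counting, $m$ arbitrary clauses in the range of Theorem 3.2 can require $\Omega(mn/\log(mn))$ gates of bounded fan-in, so that route does not give a square-root bound.

### 4.2 Other square-root bounds

Anthony, Boros, Crama and Gruber [2] make any function of $n$ binary variables quadratic with $O(2^{n/2})$ auxiliary variables. For fixed degree $d$, they need $O(n^{d/2})$. These are square roots of the number of all possible monomials. Our bounds depend on the number of constraints actually present, and they cover continuous variables.

Vardi, Yehudai and Shamir [17] memorize $m$ separated data points with a neural network of about $\sqrt m$ parameters, by storing many items in each long weight. Their network selects one block of data to decode for each input. Feasibility in (P) requires all $m$ inequalities to hold, so selecting one block is not enough.

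The device of arranging the tests in a rectangle, encoding along one side and summing along the other, is adapted from the Merlin–Arthur protocol of Aaronson and Wigderson [1] for inner products and set disjointness. Lemma 2.2 replaces its randomized check by one exact integer equation. Combining equations by means of large multipliers is classical in integer programming [7], but that operation retains the slack variables.

## 5 Computational considerations

These results concern the size of exact representations, and we do not claim a practical algorithm. The bound of Theorem 2.6 improves on slacks only when $m/\log m$ exceeds a constant multiple of $n^7L^5$. We have not tried to optimize these exponents. For clauses the threshold is nearly linear in $n$, as noted after Theorem 3.1.

The smaller cone comes at the price of long coefficients. Those built in Lemma 2.2 have $O(\ell k\Lambda)$ bits. This is polynomial in the input length but unsuitable for floating-point computation. Long coefficients cannot be avoided in systems this sparse: the instances in Sect. 3.2 carry $\Omega(mn)$ bits of information, which must be stored in roughly $\sqrt{mn}$ numbers.

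The construction also relies on the full completely positive cone. We make no claim about the strength of semidefinite relaxations of (C).

## 6 Conclusion

For inequalities with integer coefficients, the conclusions of Burer's theorem hold with a cone whose order grows like $\sqrt{m\log m}$, up to a polynomial in the dimension and the bit length. Three questions remain open.

- For representations arising from complementarity systems, the best exponent of $m$ in the order lies between $1/3$ and $1/2$. What is its value, and can other CPPs do better?
- Does a square-root bound hold for inequalities with arbitrary real coefficients?
- Can the dependence on $n$ obtained for clauses be achieved for general inequalities?
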